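\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\be}{\bm{e}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{A Short Proof of the Generalization Bound for Mixture-of-Experts in Mobile Edge Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a mobile edge computing (MEC) network run as a mixture of experts (MoE), a gating network assigns each arriving learning task to an idle server. Li and Duan bound the overall generalization error of this system by two vanishing terms plus $\Oh(\sigma_0^2)$, where $\sigma_0$ sets the distance between task types. Their argument passes through convergence of the router and specialization of the experts. We show that neither is needed, because the bound follows from one recursion for orthogonal projections. As in the original statement and calculation, the routing decisions are held fixed when the expectation is taken. Our proof then covers every routing sequence, any number of experts and the infinite-horizon limit. If the expectation instead includes the feedback from the data to the router, we show that the original inequality is false under its stated hypotheses, and that it becomes true with an extra factor logarithmic in the horizon. Finally, we show that the order $\sigma_0^2$ cannot be improved.
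\end{abstract}

\section{Introduction}
Edge servers in a mobile edge computing (MEC) network receive a stream of learning tasks from mobile users. A server that fits each new task may lose accuracy on those it has already served. A mixture-of-experts (MoE) design tries to limit this loss by treating servers as experts and learning which expert should receive which task.

Li and Duan \cite{liduan} study this design for overparameterized linear regression, building on the MoE model of \cite{lietal}. Their main theorem bounds the overall generalization error by a quantity that tends to $\Oh(\sigma_0^2)$. Its proof uses nine lemmas and three propositions, most of them about gate dynamics, server availability and expert specialization. We know of no shorter earlier proof.\footnote{All references to \cite{liduan} concern its arXiv text. We have not been able to consult the related journal article \cite{journal}.}

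For a single learner, the relevant tools are well established. Evron et al.\ \cite{evron} identify continual linear regression with the block Kaczmarz method, and Lin et al.\ \cite{lin} compute its generalization error for Gaussian features. Needell \cite{needell} and Needell and Tropp \cite[Lemma~2.1 and Theorem~1.2]{nt} analyze Kaczmarz iterations on inconsistent systems by splitting the error into a contracting part and an orthogonal, bounded part. Rebrova and Needell \cite{rn} treat Gaussian blocks. Our recursion is this known argument, and the same splitting occurs in \cite[Lemma~9]{liduan}. The simplification lies in seeing that it suffices on its own.

Two features of the MoE model require care.
\begin{itemize}
\item The first is \emph{the feature signal:} one sample of each task is not Gaussian, so the projections are not isotropic. This changes the contraction factor used in \cite{liduan}.
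\item The second is \emph{routing feedback:} the gate reads the data on which the experts train. The calculation in \cite[Lemma~9]{liduan} holds the routing decisions fixed and does not account for this dependence.
\end{itemize}

Our contributions are as follows. No result of \cite{liduan} is used in our proofs.
\begin{itemize}
\item \emph{A proof without router convergence:} In Section~\ref{sec:main}, we prove the theorem of \cite{liduan} with the routing decisions held fixed, under the conventions listed in Section~\ref{sec:claim}. The key fact is that \emph{any} two ground truths, even of different types, are at squared distance $\Oh(\sigma_0^2)$. The entire proof is Appendix~\ref{app:main}.
\item \emph{A guarantee under routing feedback:} In Section~\ref{sec:feedback}, we show that the original inequality fails once feedback is included, and we prove it with an additional factor of order $\ln T$. We also give an instance whose limiting error is at least of order $\sigma_0^2$.
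\end{itemize}

\section{System Model and Problem Setting}
We first recall the model of \cite{liduan} and then state the result to be proved. We write $\|\cdot\|$ for the Euclidean norm and $\be_1,\be_2,\dots$ for the standard basis. As in \cite{liduan}, constants in $\Oh(\cdot)$ may depend on the dimension $p$ and the sample size $s$. They do not depend on $\sigma_0$ or on the horizon $T$.

\subsection{Task Model under Continual Learning}
Task $t\in\{1,\dots,T\}$ has a ground truth $\bw_t\in\mathbb{R}^p$ from one of $N$ clusters, and a feature signal $\bv_t\ne\bm0$ with $\|\bv_t\|_\infty=\Oh(1)$.

\begin{assumption}\label{as:1}
For some $\sigma_0\in(0,1)$, the distance $\|\bw_t-\bw_{t'}\|_\infty$ is $\Oh(\sigma_0^2)$ within a cluster and $\Theta(\sigma_0)$ between clusters.
\end{assumption}

Let $R=\sup_t\|\bw_t\|$ and $D=\sup_{t,t'}\|\bw_t-\bw_{t'}\|$. Let $D_0$ be the latter supremum restricted to pairs in the same cluster. Assumption~\ref{as:1} gives
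\begin{equation}\label{eq:D}
D^2=\Oh(p\sigma_0^2),\qquad D_0^2=\Oh(p\sigma_0^4).
\end{equation}

\begin{definition}\label{def:data}
Let $2\le s<p$. One column of $\bX_t\in\mathbb{R}^{p\times s}$ equals $\beta_t\bv_t$, where $0<\beta_t\le C=\Oh(1)$. The other columns are fresh independent $\mathcal{N}(\bm0,\sigma_t^2\bI)$ vectors with $\sigma_t>0$. The labels are $\mathbf{y}_t=\bX_t^\top\bw_t$.
\end{definition}

The conditions $\bv_t\neq\bm0$ and $\sigma_t>0$ are those under which the inverse $(\bX_t^\top\bX_t)^{-1}$ used in \cite{liduan} exists.

\subsection{Mixture-of-Experts Model in MEC}
There are $M$ experts, whose models and gate parameters $\bm\theta^{(m)}$ start at zero. Let $\bx_t$ be the sum of the columns of $\bX_t$. Algorithm~1 of \cite{liduan} sends task $t$ to
\begin{equation}\label{eq:route}
m_t=\arg\max_{m\text{ idle}}\big\{\langle\bm\theta_t^{(m)},\bx_t\rangle+r_t^{(m)}\big\},
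\end{equation}
where $r_t^{(m)}$ is a small exploration noise. After a delay of between $0$ and $d_u$ slots, during which it is busy, this expert replaces its model $\bu$ by the nearest model that fits the data:
\begin{equation}\label{eq:update}
\bu^+=\bu+\bP_t(\bw_t-\bu),\quad \bP_t=\bX_t(\bX_t^\top\bX_t)^{-1}\bX_t^\top.
\end{equation}
The gate then takes a gradient step of size $\eta$ on a locality loss. We need the form of this step only for a counterexample with zero delays, where it reads
\begin{equation}\label{eq:gate}
\bm\theta_{t+1}^{(m)}=\bm\theta_t^{(m)}-\eta\,\ell_t\,\pi_{m_t}\big(1\{m=m_t\}-\pi_m\big)\bx_t.
\end{equation}
Here $\ell_t=\|\bu^+-\bu\|$, and $\pi$ is the softmax of the scores $\langle\bm\theta_t^{(m)},\bx_t\rangle$.

The ground truths, signals, scales $\beta_t$ and $\sigma_t$, exploration noise and randomness of the delays are independent of the standardized Gaussian columns. Our upper bounds hold conditionally on all of them, so they need no arrival distribution.

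\subsection{The Generalization Bound to Be Proved}\label{sec:claim}
Let $L_t^{(m)}$ count the tasks among the first $t$ that go to expert $m$. Let $\bu^{(m)}$ be its model after it finishes its $L_T^{(m)}$ tasks. The overall generalization error is
\[
G_T=\frac1T\sum_{t=1}^T\|\bu^{(m_t)}-\bw_t\|^2 .
\]
Put $r=1-s/p$ and $T_1=d_u+\lceil\eta^{-1}\sigma_0^{-1/2}M\ln(M/\delta)\rceil$, where $\delta=o(1)$. Let $\Delta\le D^2$ be the mean squared distance between two randomly drawn ground truths. Theorem~1 of \cite{liduan} asserts that, for $M$ above a threshold,
\begin{align}
\E[G_T]<{}&\frac1T\sum_{t=1}^T r^{L_T^{(m_t)}}\|\bw_t\|^2\notag\\
&+\frac{\Delta}{T}\sum_{t=1}^T\big(1-r^{L_{T_1}^{(m_t)}}\big)r^{L_T^{(m_t)}-L_{T_1}^{(m_t)}}\notag\\
&+\Oh(\sigma_0^2),\label{eq:claim}
\end{align}
and that this bound tends to $\Oh(\sigma_0^2)$ as $T\to\infty$.

The statement leaves some conventions to its context. We make them explicit:
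\begin{equation}\label{eq:scale}
T\ge T_1,\qquad \eta=\Oh(\sigma_0^{1/2}),\qquad R^2=\Oh(\sigma_0).
\end{equation}
The first is implicit in \eqref{eq:claim}, which splits the horizon at $T_1$. The second is assumed in \cite[Appendix~C]{liduan}. The third is our reading of the clause in \cite[Assumption~1]{liduan} that the entries of the ground truths have variance $\sigma_0$. We show below that some bound on $R$ is necessary.

The counts in \eqref{eq:claim} stand outside the expectation. Accordingly, \cite[Lemma~9]{liduan} treats $m_1,\dots,m_T$ as given and averages the Gaussian columns with their original law. We call this the \emph{fixed-routing} expectation and denote it by $\E$. We write $\E_{\rm fb}$ for the expectation \emph{with feedback}, in which the same random columns also determine the routing.

\section{Performance Guarantee on Overall Generalization Error}\label{sec:main}
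In this section, we establish \eqref{eq:claim} and its limit through a stronger, explicit bound. Define
\[
\rho=\frac{p-s}{p-1},\qquad \kappa=\frac1{1-\rho}=\frac{p-1}{s-1}.
\]

\begin{theorem}\label{thm:main}
For every $M$, every $T$ and every routing sequence,
\begin{align}
\E[G_T]&\le\underbrace{\frac1T\sum_{t=1}^T\rho^{L_T^{(m_t)}}\|\bw_t\|^2}_{\text{term A}}+\underbrace{\kappa D^2}_{\text{term B}}\label{eq:main1}\\
&\le\kappa\Big(\frac{MR^2}{T}+D^2\Big).\label{eq:main2}
\end{align}
In particular, $\limsup_{T\to\infty}\E[G_T]=\Oh(\sigma_0^2)$. Under \eqref{eq:scale}, inequality \eqref{eq:claim} holds, and its first two terms tend to zero as $T\to\infty$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. The two terms have separate origins:
\begin{itemize}
\item Term A is what remains of the zero initialization. It vanishes without any load balancing, because an expert with few updates also has little weight in $G_T$.
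\item Term B is the interference between tasks that share an expert. By \eqref{eq:D}, it is $\Oh(\sigma_0^2)$ whichever tasks these are.
\end{itemize}
The theorem applies equally to nearest-server offloading. Hence the order $\sigma_0^2$ does not by itself distinguish MoE routing from that benchmark.

The last term of \eqref{eq:claim} is described in \cite{liduan} as the error between tasks of one cluster. Since $G_T$ is a squared distance, that error is in fact $\Oh(\sigma_0^4)$. The same recursion gives this smaller order whenever the routing does specialize.

\begin{corollary}\label{cor:spec}
If each expert receives tasks from only one cluster after time $T_1$, then for $T\ge T_1$,
\[
\E[G_T]\le\frac{(T_1+\kappa M)(R^2+\kappa D^2)}{T}+\kappa D_0^2 .
\]
\end{corollary}

Appendix~\ref{app:spec} contains the proof.

To see why \eqref{eq:claim} needs our conditions on $s$ and $R$, take all signals parallel to $\be_1$ and all ground truths orthogonal to $\be_1$. If $s=1$, no model ever moves. Then $G_T$ is the average of $\|\bw_t\|^2$, which can stay of order $\sigma_0$. If $s\ge2$, the models remain orthogonal to $\be_1$, and \eqref{eq:pyth} and \eqref{eq:mean} below show that $\E[G_T]$ is at least term~A. As $\rho>r$, adding a large common vector orthogonal to $\be_1$ to the ground truths violates \eqref{eq:claim} at any given $T$.

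\section{Performance Guarantee and Its Limits under Routing Feedback}\label{sec:feedback}
We now turn to $\E_{\rm fb}$. Nothing in this section is needed for Theorem~\ref{thm:main}. The new difficulty is that a router can stop using an expert just when that expert's error is unusually large. The gate of \cite{liduan} can do so.

\begin{proposition}\label{prop:false}
Fix $2\le s<p$, $M\ge4$, $\sigma_0\in(0,1)$, $\eta>0$ and $K>0$. For every sufficiently large $T$, there is a task sequence satisfying Assumption~\ref{as:1} and Definition~\ref{def:data}, with ground truths in $\{\bm0,\pm\sigma_0\be_1\}$, $\|\bv_t\|_\infty=1$ and $\beta_t\le1$, on which Algorithm~1 of \cite{liduan} has
\[
\E_{\rm fb}[G_T]\ge K\sigma_0^2 .
\]
The delays are zero, and the exploration noise is uniform with arbitrarily small, time-dependent width.
\end{proposition}

Appendix~\ref{app:false} contains the proof. On these instances, the first two terms of \eqref{eq:claim} total at most $5\sigma_0^2$. Thus \eqref{eq:claim} fails, for every choice of its constant, if both sides are averaged with feedback. It therefore also fails as a bound on the conditional expectation given the realized routing, since averaging would yield the former version.

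Nevertheless, feedback costs at most a logarithm. The gate sees only the sum of the current columns, which leaves $s-2$ Gaussian directions independent of its decision.

\begin{theorem}\label{thm:fb}
Let $s\ge3$. Suppose that $m_t$ depends on the Gaussian columns only through $\bX_1,\dots,\bX_{t-1}$ and $\bx_t$, as in \eqref{eq:route}. For all $M$, $T$, learning rates and delays,
\[
\E_{\rm fb}[G_T]\le\frac{2p}{s-2}\cdot\frac{MR^2}{T}+\frac{8(p+2\ln T)}{s-2}\,D^2 .
\]
\end{theorem}

Appendix~\ref{app:fb} contains the proof. Under \eqref{eq:scale}, this bound is $\Oh(\sigma_0^2(1+\ln T))$. For $T\le e^p$, it is within an absolute constant factor of \eqref{eq:main2}. That range includes the synthetic experiment of \cite{liduan}, where $p=15$ and $T=3000$.

Our last result shows that the model allows no general guarantee of smaller order than $\sigma_0^2$, even for independent, uniform arrivals.

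\begin{proposition}\label{prop:lower}
Let $\bw_t=\epsilon_t\sigma_0(1,\dots,1)^\top$ and $\bv_t=\epsilon_t\be_1$, where the $\epsilon_t$ are independent fair signs. Let $\beta_t=\sigma_t=1$ for $t\ge1$. Averaging also over the signs, Algorithm~1 of \cite{liduan} satisfies
\[
\E_{\rm fb}[G_T]\ge p\sigma_0^2\big(0.3-\sqrt{M/T}\big).
\]
\end{proposition}

Appendix~\ref{app:lower} contains the proof. Hence our use of the full diameter $D$ loses nothing in the order of $\sigma_0$, and the dependence of the constant on $p$ cannot be removed.

\section{Conclusions}
The generalization bound of Li and Duan, with routing held fixed as in their calculation, follows from a projection recursion and the small diameter of the task set. It needs no analysis of the gate and no lower bound on the number of experts. With routing feedback, the inequality is false in the stated generality, and it holds up to a factor of order $\ln T$ when $s\ge3$. Our counterexample uses a task order and scales that depend on the horizon. We do not determine whether the logarithm can be removed for this gate on a fixed stationary stream.

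\appendix
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix a task $t$, and let $\bz$ be the current model of expert $m_t$ minus $\bw_t$. Initially $\bz=-\bw_t$. When this expert learns a task $\tau$, the update \eqref{eq:update} gives $\bz^+=(\bI-\bP_\tau)\bz+\bP_\tau(\bw_\tau-\bw_t)$. The two summands are orthogonal, so
\begin{align}
\|\bz^+\|^2&=\|(\bI-\bP_\tau)\bz\|^2+\|\bP_\tau(\bw_\tau-\bw_t)\|^2\notag\\
&\le\|(\bI-\bP_\tau)\bz\|^2+D^2.\label{eq:pyth}
\end{align}
The projector $\bI-\bP_\tau$ has rank $p-s$ and annihilates $\bv_\tau$. Its law is invariant under the orthogonal maps that fix $\bv_\tau$. Its mean is therefore a multiple of the projector onto $\bv_\tau^\perp$, and comparing traces gives
\begin{equation}\label{eq:mean}
\E[\bI-\bP_\tau]=\rho\big(\bI-\bv_\tau\bv_\tau^\top/\|\bv_\tau\|^2\big).
\end{equation}
With the routing fixed, $\bP_\tau$ is independent of $\bz$. Hence $\E\|\bz^+\|^2\le\rho\,\E\|\bz\|^2+D^2$, and after $L$ updates,
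\begin{equation}\label{eq:iter}
\E\|\bz\|^2\le\rho^L\|\bw_t\|^2+\kappa D^2.
\end{equation}
Taking $L=L_T^{(m_t)}$ and averaging over $t$ proves \eqref{eq:main1}. An expert with $L$ tasks contributes $L\rho^L\le\sum_{i<L}\rho^i\le\kappa$ to $\sum_t\rho^{L_T^{(m_t)}}$. This proves \eqref{eq:main2}, and the limit follows from \eqref{eq:D}.

It remains to compare with \eqref{eq:claim}. Since $\ln(M/\delta)\ge1$, the conventions \eqref{eq:scale} give
\[
MR^2/T\le\eta\,\sigma_0^{1/2}R^2=\Oh(\sigma_0^2).
\]
So \eqref{eq:main2} is below the last term of \eqref{eq:claim} for a suitable constant, while the other two terms are nonnegative. Grouping by expert and using $Lr^L\le p/s$ bounds those two terms by $MpR^2/(sT)$ and $(T_1+Mp/s)D^2/T$. Both tend to zero.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:spec}}\label{app:spec}
By \eqref{eq:iter}, every expected error is at most $A=R^2+\kappa D^2$ at all times. Use this bound for the first $T_1$ tasks. For $t>T_1$, restart the recursion after the expert's first $L_{T_1}^{(m_t)}$ updates, with $D_0$ in place of $D$. The final expected error is at most $\rho^{L}A+\kappa D_0^2$, where $L=L_T^{(m_t)}-L_{T_1}^{(m_t)}$. Summing over $t$ with $L\rho^L\le\kappa$ gives the result.\hfill$\square$

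\subsection{Proof of Proposition~\ref{prop:false}}\label{app:false}
We analyze a simple router and then obtain it as a limit of \eqref{eq:route} and \eqref{eq:gate}. Choose $\alpha\in(0,1)$ with $32M\alpha^2K<1$. Start all experts at zero and consider the stream
\[
\bw_j=(-1)^j\sigma_0\be_1,\quad \bv_j=(-1)^j\be_1+\alpha\be_2,\quad j\ge1.
\]
With independent $U_j^{(m)}$ uniform on $[0,1]$ and $\ell_0=0$, route by
\begin{equation}\label{eq:ideal}
m_j=\arg\max_m\Big\{U_j^{(m)}+\frac{2\ell_{j-1}}{\sigma_0}1\{m=m_{j-1}\}\Big\}.
\end{equation}
Let $\tau$ be the length of the initial run of tasks served by $m_1$. Let $\bu_j$ be the model of a learner that serves all of the tasks $1,\dots,j$. For $j\le\tau$, this is the model of $m_1$.

\emph{Step 1: A run ends only with a large error.} We have $\langle\bv_j,\bu_j\rangle=\sigma_0$ and $\|\bv_j\|<2$. Thus $\ell_1>\sigma_0/2$ and $\tau\ge2$. If $\tau<\infty$, then \eqref{eq:ideal} forces $\ell_\tau\le\sigma_0/2$, so $\langle\bv_{\tau-1},\bu_\tau\rangle\ge\sigma_0-2\ell_\tau\ge0$. Adding $\langle\bv_\tau,\bu_\tau\rangle=\sigma_0$ gives
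\begin{equation}\label{eq:far}
\langle\be_2,\bu_\tau\rangle\ge\sigma_0/(2\alpha).
\end{equation}

\emph{Step 2: The run ends almost surely.} The model $\bu_j$ is the projection of $\bu_{j-1}$ onto the hyperplane $\langle\bv_j,\cdot\rangle=\sigma_0$, plus a perturbation. The perturbation is the projection of $\bw_j-\bu_{j-1}$ onto a uniformly random $(s-1)$-dimensional subspace of $\bv_j^\perp$. Since $s<p$, for each $\zeta>0$ its norm is at most $\zeta\|\bw_j-\bu_{j-1}\|$ with probability bounded away from zero, uniformly in $\bu_{j-1}$.

Without perturbations, we have alternating projections between two nonparallel hyperplanes. Their step lengths decay geometrically with ratio $(1-\alpha^2)/(1+\alpha^2)$. Given a ball, choose $k$ so that the $k$-th unperturbed step from any point of the ball is shorter than $\sigma_0/8$. Taking $\zeta$ small shows that the $k$-th true step is shorter than $\sigma_0/4$ with probability bounded away from zero on that ball. After such a step, another expert wins \eqref{eq:ideal} with probability at least $1/8$.

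By \eqref{eq:iter}, $\sup_j\E\|\bu_j\|^2<\infty$. Fatou's lemma then shows that, almost surely, $(\bu_j)$ visits some ball of integer radius about the origin infinitely often. The conditional Borel--Cantelli lemma gives $\tau<\infty$ almost surely.

\emph{Step 3: The abandoned expert has substantial weight.} The next expert starts at zero, and the reflection $\be_1\mapsto-\be_1$ exchanges the two tasks. Its run length $\tau'$ is therefore an independent copy of $\tau$. Let $n$ be an integer median of $\tau$. With probability at least $1/4$ we have $\tau\le n\le\tau'$, and then $m_1$ holds the model $\bu_\tau$ after $n$ tasks.

For $T\ge2n$, precede these $n$ tasks by $T-n$ tasks with ground truth $\bm0$, signal $\be_2$ and unit scales. They leave all models at zero and are routed uniformly, independently of what follows. Expert $m_1$ receives at least $T/(2M)$ of them on average. By \eqref{eq:far}, the router \eqref{eq:ideal} has
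\begin{equation}\label{eq:idealbound}
\E_{\rm fb}[G_T]\ge\frac1{2M}\cdot\frac14\cdot\frac{\sigma_0^2}{4\alpha^2}>K\sigma_0^2.
\end{equation}

\emph{Step 4: The gate realizes this router.} During the first $T-n$ tasks, \eqref{eq:gate} leaves the gate at zero. Independent uniform noise of any common width then routes uniformly. Index the last $n$ tasks by $j=1,\dots,n$, and for small $\varepsilon>0$ set
\begin{gather*}
\beta_j=\varepsilon^{n+1-j},\qquad \sigma_j=\varepsilon\beta_j,\qquad r_j^{(m)}=\lambda_jU_j^{(m)},\\
\lambda_j=\eta(1-\alpha^2)\sigma_0\,\varepsilon\beta_j^2/(2M).
\end{gather*}
Fix the standardized Gaussian columns and the $U_j^{(m)}$, and let $\varepsilon\to0$. The projectors do not depend on $\varepsilon$, so the $\ell_j$ stay bounded over the finitely many possible routings. Also $\bx_j/\beta_j\to\bv_j$ and $\pi_m\to1/M$. Since $\beta_{j-1}=\varepsilon\beta_j$, all but the latest update in \eqref{eq:gate} contribute $o(\lambda_j)$ to the score at slot $j$. Using $\langle\bv_{j-1},\bv_j\rangle=\alpha^2-1$, we get
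\[
\frac{\langle\bm\theta_j^{(m)},\bx_j\rangle}{\lambda_j}=\frac{2\ell_{j-1}}{\sigma_0}\Big(1\{m=m_{j-1}\}-\frac1M\Big)+o(1).
\]
The shift by $1/M$ is common to all experts, and ties in \eqref{eq:ideal} have probability zero. By induction on $j$, almost surely \eqref{eq:route} and \eqref{eq:ideal} make the same $n$ choices for all small enough $\varepsilon$. Fatou's lemma and \eqref{eq:idealbound} give $\E_{\rm fb}[G_T]>K\sigma_0^2$ for all sufficiently small $\varepsilon$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:fb}}\label{app:fb}
All expectations here include feedback. Let $\mathcal F_t$ be generated by $\bX_1,\dots,\bX_{t-1}$ and $\bx_t$. Let $\bz_t$ be the model of expert $m_t$ before task $t$, minus $\bw_1$. Both $m_t$ and $\bz_t$ are $\mathcal F_t$-measurable. Put
\[
B_t=\|(\bI-\bP_t)\bz_t\|^2/\|\bz_t\|^2\in[0,1],
\]
with $B_t=0$ if $\bz_t=\bm0$.

Apply an orthogonal transformation to the $s-1$ Gaussian columns so that the first becomes their normalized sum (the classical Helmert transformation). The column space of $\bX_t$ is then spanned by $\bv_t$, $\bx_t$ and $s-2$ Gaussian vectors independent of $\mathcal F_t$. Given $\mathcal F_t$, the range of $\bI-\bP_t$ is thus a uniformly random $(p-s)$-dimensional subspace of the $(p-2)$-dimensional space $\{\bv_t,\bx_t\}^\perp$. The squared projection of a unit vector of that space has law $\mathrm{Beta}(\frac{p-s}2,\frac{s-2}2)$. For integers $k\ge1$, it follows that
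\begin{equation}\label{eq:beta}
\E_{\rm fb}[B_t^k\mid\mathcal F_t]\le\prod_{i=0}^{k-1}\frac{p-s+2i}{p-2+2i}\le\rho_k^k,
\end{equation}
where $\rho_k=1-(s-2)/(p+2k-4)$.

Give each expert a pair $(a,b)$, initially $(1,0)$. Task $t$ changes the pair $(a_t,b_t)$ of expert $m_t$ to $(B_ta_t,b_t^+)$, where $b_t^+=B_tb_t+1$. By \eqref{eq:pyth} with reference point $\bw_1$, an expert's squared distance from $\bw_1$ is always at most $aR^2+bD^2$. Since $a$ never increases and $\|\bw_t-\bw_1\|\le D$,
\begin{equation}\label{eq:split}
G_T\le\frac{2R^2}{T}\sum_{t=1}^Ta_t+2D^2\Big(1+\max_tb_t^+\Big).
\end{equation}
The decrements of $a$ telescope for each expert, so $\sum_t(1-B_t)a_t\le M$. Then \eqref{eq:beta} with $k=1$ gives
\[
\sum_t\E_{\rm fb}[a_t]\le M(p-2)/(s-2).
\]

For the maximum, write $\|Y\|_*=(\sum_{t\le T}\E_{\rm fb}|Y_t|^k)^{1/k}$. Each nonzero $b_t$ equals $b_{t'}^+$, where $t'$ is the preceding task of the same expert. Hence $\|b\|_*\le\|b^+\|_*<\infty$. Minkowski's inequality and \eqref{eq:beta} give
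\[
\|b^+\|_*\le\rho_k\|b\|_*+T^{1/k}\le\rho_k\|b^+\|_*+T^{1/k}.
\]
With the standard choice $k=1+\lfloor\ln T\rfloor$,
\[
\E_{\rm fb}\big[\max_tb_t^+\big]\le\|b^+\|_*\le\frac{T^{1/k}}{1-\rho_k}\le\frac{e(p+2\ln T)}{s-2}.
\]
Substitute both estimates into \eqref{eq:split} and use $2+2e<8$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
Given $\epsilon_t=\pm1$, the vector $\bx_t$ has the density $f_\pm$ of $\mathcal N(\pm\be_1,(s-1)\bI)$. Using independent randomness, mark task $t$ with probability $\min(f_+,f_-)(\bx_t)/f_{\epsilon_t}(\bx_t)$. Overall, a task is marked with probability
\[
\int\min(f_+,f_-)=2\Phi\big(-1/\sqrt{s-1}\big)>0.3,
\]
where $\Phi$ is the standard normal distribution function. The sign of a marked task is fair given the past, $\bx_t$ and $m_t$.

Let $n_m$ count the marked tasks of expert $m$, and let $S_m$ be the sum of their signs. Each $S_m$ is a sum of martingale differences, so $\sum_m\E_{\rm fb}[S_m^2]\le T$. By Cauchy--Schwarz, $\sum_m\E_{\rm fb}|S_m|\le\sqrt{MT}$.

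The marked tasks of expert $m$ contain $(n_m-|S_m|)/2$ disjoint pairs with opposite ground truths $\pm\bw$. For any model $\bu$, such a pair contributes $\|\bu-\bw\|^2+\|\bu+\bw\|^2\ge2p\sigma_0^2$. Therefore $TG_T\ge p\sigma_0^2\sum_m(n_m-|S_m|)$, and taking expectations finishes the proof.\hfill$\square$

\end{document}
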